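# A Slepian–Wolf Theorem for Convex Recovery from Multi-Terminal Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-terminal compressed sensing, each terminal measures only its own signal and a fusion center decodes all the signals together. In this paper, it is shown that for convex decoders and Gaussian measurements this restriction costs very little. The benchmark is any *cooperative* scheme, in which independent Gaussian measurements of the $K$ terminals are mixed by an arbitrary fixed linear map. Recovery means that the signal is a sharp minimizer of the penalty, which for polyhedral penalties is the same as exact recovery.

If a cooperative scheme with $M\le N$ rows recovers a signal of total length $N$ with probability at least $1/2$, then so does a separate scheme with $(\sqrt M+O(\sqrt{K\log^3 N}))^2$ rows, for a suitable signal-dependent division of the rows. A corresponding bound holds for all groups of terminals simultaneously. The number of terminals is arbitrary, no incoherence is assumed, and the overhead is optimal up to logarithmic factors. Up to this overhead, the optimal number of rows is the statistical dimension minimized over the terminal gains.

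For memoryless sources and sample-wise convex penalties with square-integrable subgradients, a single-letter measurement rate region is obtained. For these decoders, spatial coupling with sections much longer than $\log^3 N$ achieves nothing beyond time sharing.

**Index Terms:** Multi-terminal (distributed) compressed sensing, Slepian–Wolf theorem, convex recovery, statistical dimension, block diagonal matrices, spatial coupling.

## I. Introduction

Let $x=(x_1,\dots,x_K)$ be a signal whose part $x_k\in\mathbb R^{n_k}$ is available only at terminal $k$. Each terminal sends linear measurements $A_kx_k$ to a fusion center, which looks for the signal that matches them and minimizes a convex penalty. The penalty may couple the terminals in any way, and this is how the decoder exploits their correlation.

This is the usual situation in a sensor network. A measurement involving several sensors requires communication among them, so the overall measurement matrix is normally block diagonal. One would like to know how many measurements this constraint wastes and how they should be divided among the sensors. For discrete sources, Slepian and Wolf [2] showed that separate encoding wastes nothing in total rate. Han [3] showed that mixing the data on the way to a single sink does not help either.

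Analogous results are known in compressed sensing for non-convex decoders. Baron et al. [4] obtained measurement bounds of Slepian–Wolf type for combinatorial decoding of jointly sparse signals, together with bounds for $\ell_1$ decoding. The starting point of the present work is the paper of Haghighatshoar [1] on linearly correlated memoryless sources. Building on [5], it uses spatial coupling and message passing to reach a region given by the joint and conditional Rényi information dimensions. In these results the cost of a signal is a dimension that obeys a chain rule.

The cost of convex recovery is of a different kind. For a dense i.i.d. Gaussian matrix it is the statistical dimension of the descent cone [7]–[10]. For block diagonal matrices, restricted isometry bounds are known that involve coherence parameters and logarithmic factors [12], [13]. For one fixed vector, the concentration of a dense matrix is recovered by assigning rows in proportion to energy [11]. The convex Gaussian min-max theorem [14] has been extended to several independent matrices [15], [16] and to matrix variables [17]. These extensions evaluate a given random design. To our knowledge, it has not been determined whether the best block diagonal design is as good as a cooperative one.

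In this paper, we prove that it is, up to an overhead of order $\sqrt{K\log^3N}$ in the square root of the number of rows. This holds for every closed convex cone and every fixed linear mixing of independent Gaussian measurements (Theorem 1). We identify the optimal total and an explicit division of it (Theorem 2). For memoryless sources with sample-wise penalties, we find the rate region (Theorem 3) and show that spatial coupling with long enough sections only convexifies it (Theorem 4).

We use Gordon's inequality [6] with the pair of processes from [15], [16]. The main difficulty is that this comparison produces one random Lagrange multiplier per terminal. The multipliers can range over arbitrarily many orders of magnitude, so a union bound over them is not available. Lemma 3 replaces them with deterministic ones at a cost nearly linear in $K$.

## II. Convex Recovery and Cooperative Measurement Matrices

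Let $\mathcal H=\mathbb R^{n_1}\times\dots\times\mathbb R^{n_K}$ and $N=\sum_kn_k$. For $\lambda\in\mathbb R^K$ and $e\in\mathcal H$, write $\lambda\odot e=(\lambda_ke_k)_k$. For $r\in\mathbb R^K$ and $S\subseteq[K]$, write $r_S=(r_k)_{k\in S}$. Norms are Euclidean and logarithms are natural. The letter $c$ denotes positive absolute constants, which may change from line to line.

Given a convex $f:\mathcal H\to\mathbb R$ and a matrix $A$, the decoder minimizes $f(x')$ subject to $Ax'=Ax$. The directional derivative of $f$ defines the closed convex cone
$$C=\{e\in\mathcal H: f'(x;e)\le0\}.$$
We say that $A$ **succeeds** if $C\cap\ker A=\{0\}$. This means that $x$ is a sharp minimizer. It implies that $x$ is the unique minimizer, and it is equivalent to uniqueness when $f$ is polyhedral. Theorems 1 and 2 hold for an arbitrary closed convex cone $C\ne\{0\}$.

**Definition 1.** A *cooperative ensemble* with $M$ rows is a random matrix of the form
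$$Ax=\sum_{k=1}^KB_kG_kx_k .$$
Here the $G_k\in\mathbb R^{p_k\times n_k}$ are independent with i.i.d. $\mathsf N(0,1)$ entries, the $B_k\in\mathbb R^{M\times p_k}$ are deterministic, and the $p_k$ are arbitrary. Its *rank function* is $\operatorname{rk}(S)=\operatorname{rank}[B_k]_{k\in S}$.

The *separate ensemble* with allocation $m=(m_1,\dots,m_K)$, $m_k\ge1$, is the special case $Ax=(G_kx_k)_k$ with $p_k=m_k$.

Cooperative ensembles are exactly the centered Gaussian matrices whose columns are independent and are identically distributed within each terminal. They include dense i.i.d. matrices, matrices in which every row weights the terminals differently, and any fixed linear processing inside the network.

Throughout, $h$ is a standard Gaussian vector in $\mathcal H$, $\Pi_T$ is the projection onto a closed convex set $T$, and $C^\circ$ is the polar cone. The statistical dimension [9] is $\delta(C)=\mathbb E\|\Pi_Ch\|^2$.

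**Definition 2.** For gains $\lambda\in(0,\infty)^K$, let
$$\delta_k(\lambda)=\mathbb E\|(\Pi_{\lambda\odot C}h)_k\|^2,\qquad 
\delta^*=\inf_\lambda\sum_k\delta_k(\lambda)=\inf_\lambda\delta(\lambda\odot C).$$

When $C$ is a subspace, the $\delta_k(\lambda)$ are block leverage scores and $\delta^*=\dim C$. In general the gains matter. For $C=\{(e_1,e_2)\in\mathbb R\times\mathbb R^{N-1}:\|e_2\|\le e_1\}$, one has $\delta(C)=N/2$ but $\delta^*=1/2$.

We use two standard facts about a standard Gaussian vector $\omega$. First, a $1$-Lipschitz function $\psi$ satisfies
$$\mathbb P\{\psi(\omega)\ge\mathbb E\psi+s\}\le e^{-s^2/2},\qquad \operatorname{Var}\psi\le1. \tag{1}$$
Second, Talagrand's transportation inequality [18] gives, for every Borel set $F$ of positive measure,
$$\mathbb E\operatorname{dist}(\omega,F)^2\le2\log\frac1{\mathbb P(F)}. \tag{2}$$

## III. Statement of the Results

### A. Separate and Cooperative Gaussian Measurement Matrices

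For $\varepsilon\in(0,1/2]$ and an ensemble with $M$ rows, put
$$\ell=\log\frac{M+N}\varepsilon,\qquad \Delta=\sqrt{K\ell}\,\log(2K).$$

**Theorem 1.** *Let $C$ be a closed convex cone. Suppose that a cooperative ensemble succeeds with probability at least $\varepsilon$. Then there is an allocation $m$ for which the separate ensemble succeeds with probability at least $1-\varepsilon$ and*
$$\sqrt{\sum_{k\in S}m_k}\le\sqrt{\operatorname{rk}(S)}+c\Delta\qquad\text{for every }S\subseteq[K]. \tag{3}$$

**Theorem 2.** *Let $C$ be a closed convex cone.*

*(a) Let $\lambda\in(0,\infty)^K$ and $s>0$. If $\sqrt{m_k}\ge\sqrt{\delta_k(\lambda)}+3s+2$ for all $k$, then the separate ensemble fails with probability at most $3Ke^{-s^2/2}$.*

*(b) Every cooperative ensemble that succeeds with probability at least $\varepsilon$ has $\sqrt M\ge\sqrt{\delta^*}-c\Delta$.*

*Consequently, the least numbers of rows $M_{\rm coop}$ and $M_{\rm sep}$ with which the two kinds of ensemble succeed with probability at least $1/2$ satisfy*
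$$\sqrt{\delta^*}-c\sqrt{K\log^3(2N)}\le\sqrt{M_{\rm coop}}\le\sqrt{M_{\rm sep}}\le\sqrt{\delta^*}+c\sqrt{K\log(2K)}.$$

**Remark 1.** Both optima are therefore $(1+o(1))\delta^*$ whenever the average load $\delta^*/K$ grows faster than $\log^3N$, however large $K$ is. Section IV-A shows that an overhead of order $\sqrt{K\log K}$ can be necessary.

**Remark 2.** The inequalities (3) give an analog of Han's theorem. Let the terminals reach the fusion center through an acyclic network whose edges carry prescribed numbers of real symbols. Let every node send fixed linear combinations of its own Gaussian measurements and its incoming symbols. Then $\operatorname{rk}(S)$ is at most the minimum cut $\operatorname{cut}(S)$ between $S$ and the center.

If such a scheme succeeds with probability at least $\varepsilon$, then by (3) and the max-flow min-cut theorem, plain routing of separate measurements succeeds with probability at least $1-\varepsilon$. It suffices to multiply the capacities by $(1+c\Delta/\min_k\sqrt{\operatorname{cut}(\{k\})})^2$ and round up.

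**Remark 3.** The allocation depends on $C$, and hence on the signal. In Section III-B it depends only on the source distribution and the penalty. Terminals that reuse the same Gaussian matrix are not covered by Definition 1.

Convexity cannot be dropped. If $C$ is a union of $K$ subspaces of dimension $d$, one in each terminal, then a dense matrix needs $d$ rows and a separate ensemble needs $Kd$.

The proofs rest on three lemmas, which are proved in the appendices. For $\lambda\in(0,\infty)^K$ and $r\in[0,\infty)^K$, define the closed convex set
$$T(\lambda,r)=\Big\{y\in\mathcal H:\ \sum_k\lambda_k\langle y_k,e_k\rangle\le\sum_k\lambda_kr_k\|e_k\|\ \text{ for all }e\in C\Big\}.$$
The first lemma is a sufficient condition for the success of a separate ensemble.

**Lemma 1.** *Let $T=T(\lambda,r)$ and $b_k=(\mathbb E\|(h-\Pi_Th)_k\|^2)^{1/2}$. If $s>0$ and $\sqrt{m_k}\ge r_k+b_k+3s+2$ for all $k$, then the separate ensemble fails with probability at most $3Ke^{-s^2/2}$.*

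The second is a necessary condition for the success of a cooperative ensemble. Let
$$\mathcal V=\big\{v=\big((B_k^{\mathsf T}u,\,a_k)\big)_k:\ u\in\mathbb R^M,\ a\in\mathbb R^K\big\}\subseteq\prod_k\mathbb R^{p_k+1}.$$
The projection of $\mathcal V$ onto the blocks in $S$ has dimension $\operatorname{rk}(S)+|S|$. Let $\mathcal V_1$ be the affine subspace on which $a=(1,\dots,1)$, so that $\|v_k\|\ge1$ on $\mathcal V_1$. Fix a countable dense set $\mathcal D\subseteq\mathcal V_1$.

Let $g$ be standard Gaussian in $\prod_k\mathbb R^{p_k+1}$, independent of $h$, and put $s_0=\sqrt{2\log(2K)}$. Call $v$ a *certificate* for $(g,h)$ if
$$\sum_k\|v_k\|\langle h_k,e_k\rangle\le\sum_k\big(\langle g_k,v_k\rangle+(s_0+1)\|v_k\|\big)\|e_k\|\qquad\text{for all }e\in C. \tag{4}$$

**Lemma 2.** *The probability that $\mathcal D$ contains a certificate for $(g,h)$ is at least half the probability that the cooperative ensemble succeeds.*

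The numbers $\|v_k\|$ are the random multipliers mentioned in the introduction. The third lemma shows that a deterministic vector can be assembled from their values on a few events that are not too rare.

**Lemma 3.** *Let $F$ be an event of probability at least $p>0$. Let $\mu:F\to(0,\infty)^K$ be measurable with finitely many values, and let $\eta\in(0,1/2]$. There are $\lambda\in(0,\infty)^K$ and events $F_1,\dots,F_J\subseteq F$, with $J\le4K\log(4K)$, such that:*

*(i) $\displaystyle\sum_j\log\frac1{\mathbb P(F_j)}\le cK\log^2(2K)\log\frac{2K}{\eta p}$.*

*(ii) For every choice of $\omega^j\in F_j$, there are $\alpha_j>0$ with*
$$(1-\eta)\lambda_k\le\sum_j\alpha_j\mu_k(\omega^j)\le\lambda_k\qquad\text{for all }k.$$

The bound in (i) does not depend on the number or the range of the values of $\mu$.

*Proof of Theorem 1.* Write $\omega=(g,h)$ and $\eta=1/(M+N)$.

*Step 1: fixing the multipliers.* By Lemma 2, some finite subset of $\mathcal D$ contains a certificate on an event $F$ of probability at least $\varepsilon/4$. On $F$, let $v(\omega)$ be the first certificate in this subset, and put $\mu_k(\omega)=\|v_k(\omega)\|$. Apply Lemma 3 to obtain $\lambda$ and $F_1,\dots,F_J$. Since $K\le N$, inequality (2) gives
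$$\mathbb E\sum_j\big(\operatorname{dist}(\omega,F_j)^2+1\big)\le c\Delta^2. \tag{5}$$

For an arbitrary $\omega$, choose $\omega^j=(g^j,h^j)\in F_j$ with $\|\omega-\omega^j\|^2\le\operatorname{dist}(\omega,F_j)^2+1$. Put
$$d_k=\max_j\big(\|g_k-g^j_k\|+\|h_k-h^j_k\|\big),\qquad\text{so that}\qquad\|d\|^2\le2\sum_j\|\omega-\omega^j\|^2. \tag{6}$$
Each $v(\omega^j)$ satisfies (4) at $\omega$, with $s_0+1$ replaced by $s_0+1+d_k$ in the $k$-th term.

Add these inequalities with the weights $\alpha_j$ of Lemma 3. The vector $v=\sum_j\alpha_jv(\omega^j)$ belongs to $\mathcal V$ and has $\|v_k\|\le\lambda_k$. On the left side, the coefficient of $\langle h_k,e_k\rangle$ is within $\eta\lambda_k$ of $\lambda_k$. It follows that $h\in T(\lambda,r)$, where
$$r_k=\big\lceil\,|t_k|+s_0+1+d_k+\eta\|h_k\|\,\big\rceil,\qquad t_k=\frac{\langle g_k,v_k\rangle}{\lambda_k}. \tag{7}$$

*Step 2: the rank bound.* For each nonempty $S$, fix an $\eta$-net of the unit sphere of $\mathbb R^S$ with at most $(3/\eta)^K$ points. For $w$ in this net, the vector $(w_kv_k/\lambda_k)_{k\in S}$ has norm at most $1$. It lies in a deterministic subspace $\mathcal V_{S,w}$ of dimension at most $\operatorname{rk}(S)+K$. Therefore
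$$(1-\eta)\|t_S\|\le\max_w\langle w,t_S\rangle\le\max_w\|\Pi_{\mathcal V_{S,w}}g\|.$$
Apply (1) and a union bound over the at most $(6/\eta)^K$ pairs $(S,w)$. With probability at least $7/8$, for all $S$,
$$\|t_S\|\le(1+2\eta)\big(\sqrt{\operatorname{rk}(S)+K}+c\sqrt{K\ell}\big)\le\sqrt{\operatorname{rk}(S)}+c\Delta .$$
The last step uses $\eta\sqrt{\operatorname{rk}(S)}\le1$.

By (5), (6) and Markov's inequality, $\|d\|\le c\Delta$ with probability at least $7/8$. Also $\eta\|h\|\le\sqrt8$ with probability at least $7/8$. Hence, with probability at least $1/2$, the vector $h$ lies in $T(\lambda,r)$ for some nonnegative integer vector $r$ satisfying
$$\|r_S\|\le\sqrt{\operatorname{rk}(S)}+c\Delta\qquad\text{for all }S. \tag{8}$$

*Step 3: fixing the allocation.* At most $(\sqrt M+c\Delta+1)^K\le e^{cK\ell}$ nonnegative integer vectors satisfy (8). So for one of them, the set $T=T(\lambda,r)$ has Gaussian measure at least $e^{-cK\ell}$. By (2), the vector $b$ of Lemma 1 satisfies
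$$\|b\|^2=\mathbb E\operatorname{dist}(h,T)^2\le cK\ell. \tag{9}$$

Take $s=\sqrt{2\log(3K/\varepsilon)}$ and $m_k=\lceil(r_k+b_k+3s+2)^2\rceil$. By Lemma 1, the separate ensemble fails with probability at most $\varepsilon$. Finally,
$$\sqrt{\sum_{k\in S}m_k}\le\|r_S\|+\|b\|+(3s+3)\sqrt K,$$
and (3) follows from (8) and (9). ∎

*Proof of Theorem 2.* (a) We have $T(\lambda,0)=(\lambda\odot C)^\circ$. For this set, Moreau's decomposition gives $h-\Pi_Th=\Pi_{\lambda\odot C}h$. Thus $b_k^2=\delta_k(\lambda)$, and Lemma 1 applies.

(b) Take $\lambda$, $r$ and $T$ from Step 3 above. For $e\in C$, the Cauchy–Schwarz inequality gives
$$\langle h,\lambda\odot e\rangle\le\big(\|r\|+\operatorname{dist}(h,T)\big)\|\lambda\odot e\|.$$
Hence $\|\Pi_{\lambda\odot C}h\|\le\|r\|+\operatorname{dist}(h,T)$. Taking $L^2$ norms and using (8) and (9), we get $\sqrt{\delta^*}\le\sqrt M+c\Delta$.

The last display of the theorem follows from (a) with $s=\sqrt{2\log(6K)}$, from (b) with $\varepsilon=1/2$, and from $M_{\rm coop}\le M_{\rm sep}\le N$. ∎

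### B. Memoryless Sources and Spatially Coupled Matrices

Now fix $K$ and let $n_k=n\to\infty$. Let the samples $x(i)=(x_1(i),\dots,x_K(i))$, $i\in[n]$, be i.i.d. copies of a random vector $X\in\mathbb R^K$, independent of the matrices. The penalty is
$$f(x)=\sum_{i=1}^n\phi(x(i)),$$
where $\phi:\mathbb R^K\to\mathbb R$ is convex and $\mathbb E\sup_{\zeta\in\partial\phi(X)}\|\zeta\|^2<\infty$. Every Lipschitz convex $\phi$ qualifies, whatever the source. Probabilities are now over both the source and the matrices.

**Definition 3.** Let $Z\sim\mathsf N(0,I_K)$ be independent of $X$. The region $\mathcal R$ is the closure of the set of $\rho\in[0,\infty)^K$ for which there exist $\theta\in[0,\infty)^K$ and a measurable $\zeta=\zeta(X,Z)\in\partial\phi(X)$ with
$$\mathbb E(Z_k-\theta_k\zeta_k)^2\le\rho_k\qquad\text{for all }k.$$

Taking $\theta=0$ shows that $(1,\dots,1)\in\mathcal R$. The least sum rate in $\mathcal R$ is
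$$\inf_{\theta}\ \mathbb E\operatorname{dist}^2\big(Z,\theta\odot\partial\phi(X)\big). \tag{10}$$
For $K=1$, this is the familiar single terminal threshold [8], [9].

**Theorem 3.** *Consider separate ensembles with $m_k/n\to\rho_k<\infty$. If $\rho$ is strictly larger in every coordinate than some point of $\mathcal R$, the success probability tends to $1$. If $\rho\notin\mathcal R$, it tends to $0$.*

*Proof.* For achievability, choose $\theta$, $\zeta$ and $\rho'$ with $\mathbb E(Z_k-\theta_k\zeta_k)^2<\rho'_k<\rho_k$ for all $k$. By continuity we may assume that every $\theta_k$ is positive. Put $\lambda_k=1/\theta_k$ and $r_k=\sqrt{n\rho'_k}$.

The vector $\hat\zeta$ with samples $\zeta(x(i),h(i))$ is a subgradient of $f$ at $x$, so $\langle\hat\zeta,e\rangle\le0$ on $C$. Thus, for $e\in C$,
$$\sum_k\lambda_k\langle h_k,e_k\rangle\le\sum_k\lambda_k\|h_k-\theta_k\hat\zeta_k\|\,\|e_k\|.$$
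By the law of large numbers, $h\in T(\lambda,r)$ with probability tending to $1$. So, with probability tending to $1$ over $x$, this set has Gaussian measure at least $1/2$, and then $\|b\|^2\le2\log2$ by (2). Lemma 1 with $s=n^{1/4}$ proves the first claim.

For the converse, choose $\rho'\notin\mathcal R$ with $\rho'_k>\rho_k$ for all $k$. In the Hilbert space of square-integrable $\mathbb R^K$-valued functions of $(X,Z)$, consider
$$\mathcal S=\{\zeta:\zeta\in\partial\phi(X)\text{ a.s.}\},$$
$$\mathcal O=\big\{\zeta:\text{for each }k\text{ there is }u_k>0\text{ with }\|u_kZ_k-\zeta_k\|_{L^2}<u_k\sqrt{\rho'_k}\big\}.$$
Both sets are nonempty and convex, and $\mathcal O$ is open. They are disjoint because $\rho'\notin\mathcal R$. Hence there is $\xi\ne0$ with $\mathbb E\langle\xi,\zeta\rangle\le\mathbb E\langle\xi,\zeta'\rangle$ for all $\zeta\in\mathcal S$ and $\zeta'\in\mathcal O$.

The coordinates of $\zeta'$ can be rescaled independently by positive numbers. Therefore $\mathbb E\xi_k\zeta'_k\ge0$ for each $k$, and $\mathbb E\langle\xi,\zeta\rangle\le0$ on $\mathcal S$. Optimizing over $\zeta'$, and over measurable selections $\zeta$, gives
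$$\mathbb EZ_k\xi_k\ge\sqrt{\rho'_k}\,\|\xi_k\|_{L^2}\ \text{ for all }k,\qquad\mathbb E\phi'(X;\xi)\le0 .$$
In particular, on the nonempty set $S=\{k:\xi_k\ne0\}$,
$$\mathbb EZ_k\xi_k>\sqrt{\rho_k}\,\|\xi_k\|_{L^2}. \tag{11}$$

If $\phi'(X;\xi)>0$ with positive probability, multiply $\xi$ on that event by a constant slightly below $1$. This preserves (11) and makes $\mathbb E\phi'(X;\xi)$ negative. In either case, the vector $e$ with samples $\xi(x(i),h(i))$ lies in $C$ with probability tending to $1$.

In Lemma 2 we now have $g_k\in\mathbb R^{m_k+1}$. By (11) and the law of large numbers, with probability tending to $1$,
$$\langle h_k,e_k\rangle>(\|g_k\|+s_0+1)\|e_k\|\qquad\text{for all }k\in S,$$
while $e_k=0$ for $k\notin S$. No $v\in\mathcal V_1$ can then satisfy (4). Lemma 2, applied conditionally on $x$, completes the proof. ∎

To include spatial coupling, divide $[n]$ into $L=L(n)$ sections of length $\nu=n/L$. Regard each pair (terminal, section) as a terminal of its own, and take any cooperative ensemble on these $KL$ terminals. We call this a *sectioned ensemble*. The spatially coupled matrices of [1], [5] have this form, for every weighting matrix. For $S\subseteq[K]$, let $\operatorname{rk}(S)$ refer to all the sections of the terminals in $S$.

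**Theorem 4.** *Consider sectioned ensembles with $\nu/\log^3n\to\infty$ and $\operatorname{rk}(S)\le n(R(S)+o(1))$ for all $S\subseteq[K]$, where the $R(S)$ are finite. If the success probability does not tend to $0$, then the closed convex hull of $\mathcal R$ contains a point $\rho$ with*
$$\sum_{k\in S}\rho_k\le R(S)\qquad\text{for all }S\subseteq[K].$$

*In particular, the total rate is at least (10). If each terminal uses its own spatially coupled matrix, the rate vector lies in the closed convex hull of $\mathcal R$. Conversely, every rate vector strictly above a point of this hull is achieved by time sharing between uncoupled separate ensembles.*

*Proof.* Since $f'(x;\cdot)$ is a sum over the sections, a separate ensemble on the $KL$ terminals succeeds if and only if it succeeds on every section. The time sharing claim follows from this and Theorem 3, with $L$ fixed.

For the main claim, pass to a subsequence on which the success probability is at least $2\varepsilon>0$. With probability at least $\varepsilon$ over $x$, the conditional success probability is then at least $\varepsilon$. After deleting linearly dependent rows of the mixing matrix, we may assume $M=O(n)$. The overhead $\Delta$ for $KL$ terminals is then $O(\sqrt{L\log^3n})=o(\sqrt n)$.

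Fix $\kappa>0$ with $1/\kappa$ an integer, and let $\Gamma=\{\kappa,2\kappa,\dots,1\}^K$. Call a section of $x$ *exceptional* if, for some $\rho\in\Gamma\setminus\mathcal R$, the allocation $(\lceil\nu\rho_k\rceil)_k$ succeeds on it with conditional probability at least $1/2$. By Theorem 3, a section is exceptional with probability $o(1)$. So for large $n$ there is an $x$ with at most $\kappa L$ exceptional sections and with conditional success probability at least $\varepsilon$.

For this $x$, Theorem 1 gives an allocation $(m_{k,l})$ that succeeds with probability at least $1/2$ and satisfies
$$\sum_{k\in S}\sum_lm_{k,l}\le n(R(S)+o(1))\qquad\text{for all }S.$$
For a section $l$ that is not exceptional, round the vector $(\min\{m_{k,l}/\nu,1\})_k$ up to a point $\rho^{l}\in\Gamma$. Adding rows cannot cause failure, and $\nu$ Gaussian rows already have zero kernel. Hence $\rho^l\in\mathcal R$. For an exceptional section, put $\rho^l=(1,\dots,1)\in\mathcal R$.

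The average $\bar\rho$ of the $\rho^l$ lies in the convex hull of $\mathcal R$ and in $[0,1]^K$. It satisfies $\sum_{k\in S}\bar\rho_k\le R(S)+2K\kappa+o(1)$. Let $n\to\infty$ and then $\kappa\to0$ along convergent subsequences.

The two special cases follow by taking $S=[K]$ and $S=\{k\}$, since the hull is closed under increasing the coordinates. ∎

## IV. Examples

### A. The Size of the Overhead

Let $C=\mathbb R^N_+$ and $n_k=n\ge K$, with $K$ large. Then $\delta^*=N/2$. By Theorem 2(a) with a single terminal, a dense matrix with $(\sqrt{N/2}+c)^2$ rows succeeds with probability at least $1/2$.

In a separate ensemble the terminals succeed or fail independently. By Wendel's theorem [19], terminal $k$ fails with probability $\mathbb P\{\operatorname{Bin}(n-1,1/2)\ge m_k\}$.

Suppose that the overall success probability is at least $1/2$. Each failure probability is then at most $1/2$, so $m_k\ge n/2$. Their sum is at most $\log2$, so at least half of them are at most $2/K$. By the Berry–Esseen theorem, those terminals have $m_k\ge n/2+c\sqrt{n\log K}$. Consequently
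$$\sqrt{M_{\rm sep}}-\sqrt{M_{\rm coop}}\ge c\sqrt{K\log K}.$$
The overhead in Theorem 1 is therefore optimal up to logarithmic factors.

### B. A Linearly Correlated Bernoulli–Gaussian Source

The source simulated in [1] is $X=(W_1+W_2,\,W_2+W_3)$. The $W_i$ are independent centered Bernoulli–Gaussian variables, nonzero with probabilities $0.2$, $0.3$ and $0.2$. The law of $X$ has mass $0.448$ at the origin, $0.056$ on each of the four half-axes and $0.192$ on the diagonal. The remaining mass $0.136$ has a planar density.

The weighted $\ell_1$ decoder for common and private components [4] corresponds to
$$\phi(a,b)=\min_z\{w_0|z|+w_1|a-z|+w_2|b-z|\}.$$
This is the support function of the polygon $\{|\zeta_1|\le w_1,\ |\zeta_2|\le w_2,\ |\zeta_1+\zeta_2|\le w_0\}$, and $\partial\phi(X)$ is the face exposed by $X$. The penalty is polyhedral, so Theorem 3 gives the rate region of this linear program for exact recovery.

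We can also bound (10) for all admissible $\phi$ at once. Fix $\theta$ and let $\tau_{k,\pm}=\theta_k\phi'(0;\pm\mathbf e_k)$, where $\mathbf e_k$ is the $k$-th unit vector. Let $q(\tau)=\mathbb E(Z_1-\tau)_+^2$. A convex function is differentiable almost everywhere, both in the plane and along any line. This gives the following lower bounds on the conditional mean of the squared distance in (10).

- On the planar part the subdifferential is a point, which gives $2$.
- On the diagonal it lies in a line, which gives $1$.
- On the half-axis $(k,\pm)$, the coordinate $\zeta_k$ is determined by $X$ and $\pm\theta_k\zeta_k\ge\tau_{k,\pm}$. This gives $1+(\tau_{k,\pm})_+^2$.
- At the origin $\theta_k\zeta_k\in[-\tau_{k,-},\tau_{k,+}]$, which gives $\sum_{k,\pm}q(\tau_{k,\pm})$.

The function $q$ is convex and decreasing. Its tangent at $1$ shows that $q(\tau)\ge0.2419-0.1667\tau$ for $\tau\ge0$. Hence (10) is at least
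$$0.688+4\min_{\tau\ge0}\big\{0.056\tau^2+0.448(0.2419-0.1667\tau)\big\}>1.02 .$$

By Theorem 4, no decoder of Section III-B succeeds for this source at total rate $1.02$, even with cooperation and spatial coupling of the kind considered there. The region obtained in [1] for message passing with vanishing distortion has sum rate $0.688$. A gap between convex penalties and message passing was established for a single terminal with an i.i.d. matrix in [20].

## References

[1] S. Haghighatshoar, "Multi terminal probabilistic compressed sensing," arXiv:1401.2569, 2014.

[2] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

[3] T. S. Han, "Slepian–Wolf–Cover theorem for networks of channels," *Information and Control*, vol. 47, 1980.

[4] D. Baron, M. F. Duarte, M. B. Wakin, S. Sarvotham, and R. G. Baraniuk, "Distributed compressive sensing," arXiv:0901.3403, 2009.

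[5] D. L. Donoho, A. Javanmard, and A. Montanari, "Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[6] Y. Gordon, "Some inequalities for Gaussian processes and applications," *Israel J. Math.*, vol. 50, 1985.

[7] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," in *Geometric Aspects of Functional Analysis*, Springer, 1988.

[8] V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky, "The convex geometry of linear inverse problems," *Found. Comput. Math.*, vol. 12, 2012.

[9] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, "Living on the edge: phase transitions in convex programs with random data," *Information and Inference*, vol. 3, 2014.

[10] M. Stojnic, "Meshes that trap random subspaces," arXiv:1304.0003, 2013.

[11] J. Y. Park, H. L. Yap, C. J. Rozell, and M. B. Wakin, "Concentration of measure for block diagonal matrices with applications to compressive signal processing," *IEEE Trans. Signal Process.*, vol. 59, 2011.

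[12] A. Eftekhari, H. L. Yap, C. J. Rozell, and M. B. Wakin, "The restricted isometry property for random block diagonal matrices," *Appl. Comput. Harmon. Anal.*, vol. 38, 2015.

[13] I. Y. Chun and B. Adcock, "Uniform recovery from subgaussian multi-sensor measurements," arXiv:1610.05758, 2016.

[14] C. Thrampoulidis, S. Oymak, and B. Hassibi, "Regularized linear regression: a precise analysis of the estimation error," in *Proc. COLT*, 2015.

[15] O. Dhifallah and Y. M. Lu, "On the inherent regularization effects of noise injection during training," in *Proc. ICML*, 2021.

[16] D. Akhtiamov, D. Bosch, R. Ghane, K. N. Varma, and B. Hassibi, "A novel Gaussian min-max theorem and its applications," arXiv:2402.07356, 2024.

[17] "A convex Gaussian min-max theorem for matrix variables," arXiv:2612.44434.

[18] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

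[19] J. G. Wendel, "A problem in geometric probability," *Math. Scand.*, vol. 11, 1962.

[20] M. Celentano and A. Montanari, "Fundamental barriers to high-dimensional regression with convex penalties," *Ann. Statist.*, vol. 50, 2022.

## Appendix A: Gaussian Comparison and Proofs of Lemmas 1 and 2

Gordon's inequality [6] concerns finite centered Gaussian arrays $(U_{ij})$ and $(V_{ij})$. Suppose that $\mathbb EU_{ij}U_{i'j'}\ge\mathbb EV_{ij}V_{i'j'}$ for all indices, with equality when $i=i'$. Then, for all thresholds $\tau_{ij}$,
$$\mathbb P\Big(\bigcap_i\bigcup_j\{U_{ij}\ge\tau_{ij}\}\Big)\ge\mathbb P\Big(\bigcap_i\bigcup_j\{V_{ij}\ge\tau_{ij}\}\Big).$$

Let the matrices $G_k$, the vectors $g_k,h_k$ and the scalars $\gamma_k$ be independent and standard Gaussian. Following [15], [16], define for $s>0$
$$U(e,v)=\sum_k\Big[\langle v_k,G_ke_k\rangle+(\gamma_k-s)\|v_k\|\|e_k\|\Big],$$
$$V(e,v)=\sum_k\Big[\|v_k\|\langle h_k,e_k\rangle+\|e_k\|\langle g_k,v_k\rangle-s\|v_k\|\|e_k\|\Big].$$
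The two processes have the same mean. The covariance of $U$ minus that of $V$ is
$$\sum_k\big(\|e_k\|\|e'_k\|-\langle e_k,e'_k\rangle\big)\big(\|v_k\|\|v'_k\|-\langle v_k,v'_k\rangle\big).$$
This is nonnegative, and it vanishes if $e=e'$ or if $v=v'$. Hence, for $e$ and $v$ ranging over nonempty compact sets,
$$\mathbb P\{\min\max U\ge\tau\}\ge\mathbb P\{\min\max V\ge\tau\}, \tag{12}$$
where the minimum is over either variable and the maximum is over the other. Compact sets are obtained from finite ones by approximation, since the processes are continuous and stochastic order is preserved under weak limits.

*Proof of Lemma 1.* Minimize over the unit vectors $e\in C$, and maximize over $v$ with $v_k\in\mathbb R^{m_k}$ and $\|v_k\|\le\lambda_k$. By symmetry, we may replace $h$ by $-h$ in $V$.

The map $h\mapsto h-\Pi_Th$ is $1$-Lipschitz because $T$ is convex. Also $\mathbb E\|g_k\|\ge\sqrt{m_k}-1$. So by (1), outside an event of probability at most $2Ke^{-s^2/2}$,
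$$\|(h-\Pi_Th)_k\|\le b_k+s,\qquad\|g_k\|\ge r_k+b_k+2s+1\qquad\text{for all }k.$$
The first inequality and the definition of $T$ give
$$\sum_k\lambda_k\langle h_k,e_k\rangle\le\sum_k\lambda_k(r_k+b_k+s)\|e_k\|\qquad\text{for all }e\in C.$$
Choosing $v_k=\lambda_kg_k/\|g_k\|$, we obtain $V(e,v)\ge\sum_k\lambda_k\|e_k\|\ge\min_k\lambda_k$ for every unit $e\in C$. By (12), $\min_e\max_vU>0$ with probability at least $1-2Ke^{-s^2/2}$.

Outside a further event of probability at most $Ke^{-s^2/2}$, every $\gamma_k$ is at most $s$. A unit vector $e\in C\cap\ker A$ would then give $\max_vU(e,v)\le0$. So no such vector exists. ∎

*Proof of Lemma 2.* Append an independent standard Gaussian row $z_k^{\mathsf T}$ to each $G_k$. Use these enlarged matrices in $U$, with $s=s_0$. For $v\in\mathcal V_1$ given by $u\in\mathbb R^M$,
$$U(e,v)=\langle A^{\mathsf T}u+z,e\rangle+\sum_k(\gamma_k-s_0)\|v_k\|\|e_k\|.$$

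Suppose that $A$ succeeds. The convex cone $C^\circ+\operatorname{range}(A^{\mathsf T})$ has polar $C\cap\ker A=\{0\}$. It is therefore dense and, being convex, equal to $\mathcal H$. Thus $A^{\mathsf T}u+z\in C^\circ$ for some $u$.

The event $\{\max_k\gamma_k\le s_0\}$ is independent of $A$ and has probability at least $1/2$. So, with at least half the success probability, some $v\in\mathcal V_1$ has $U(e,v)\le0$ for all $e\in C$.

Apply (12) with $\tau=1$, minimizing over $\{v\in\mathcal V_1:\|v\|\le R\}$ and maximizing over $\{e\in C:\|e\|\le1\}$. Take complements and let $R\to\infty$. With at least half the success probability, some $v\in\mathcal V_1$ has $\max_eV(e,v)<1$. By continuity, $v$ can be taken in $\mathcal D$.

By homogeneity in $e$, and since $\|v_k\|\ge1$,
$$V(e,v)\le\|e\|\le\sum_k\|v_k\|\|e_k\|\qquad\text{for all }e\in C.$$
After replacing $g$ by $-g$, this is (4). ∎

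## Appendix B: Proof of Lemma 3

Let $Q$ be the conditional probability given $F$.

*Step 1: balancing the coordinates.* For $y\in\mathbb R^K$, put
$$\Phi(y)=\mathbb E_Q\max_k(\log\mu_k-y_k)+\frac1K\sum_ky_k .$$
This convex function is unchanged when a constant is added to all the $y_k$. It tends to infinity with $\max_ky_k-\min_ky_k$, so it has a minimizer $y$.

The one-sided derivative in the direction of decreasing $y_k$ equals $Q\{k\text{ attains the maximum}\}-1/K$. At the minimizer it is nonnegative. Hence the random variables
$$u_k=\frac{\mu_ke^{-y_k}}{\max_l\mu_le^{-y_l}}\in(0,1]$$
satisfy $Q\{u_k=1\}\ge1/K$. It suffices to prove the lemma for $u$, since the denominator can be absorbed into the $\alpha_j$ and the factors $e^{-y_k}$ into $\lambda$.

*Step 2: levels and patterns.* For $0\le i\le I=\lfloor\log_2K\rfloor$, let $J_i=\lceil2^{-i}K\log(4K)\rceil$. Then $J_i\le2^{1-i}K\log(4K)$, so $J=\sum_iJ_i\le4K\log(4K)$. Define
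$$\beta=\frac\eta{4J},\qquad \tau_0=1,\qquad \tau_{i+1}=\beta \tau_i^2,$$
so that $\tau_i=\beta^{2^i-1}$.

The *level* $i(k)$ of coordinate $k$ is the largest $i\ge0$ with $Q\{u_k\ge \tau_i\}\ge2^i/K$. It exists by Step 1 and is at most $I$. By maximality,
$$Q\{u_k\ge \tau_{i+1}\}<2^{i+1}/K\qquad\text{whenever }i\ge i(k). \tag{13}$$

The *level-$i$ pattern* $\pi^i(\omega)\in\mathbb R^K$ is defined as follows. If $i(k)\le i$ and $u_k(\omega)\ge \tau_{i+1}$, then $\pi^i_k(\omega)$ is $u_k(\omega)$ rounded down to an integer power of $1+\eta/2$. Otherwise it is $0$.

By (13), the expected number of nonzero coordinates of $\pi^i$ is at most $2^{i+1}$. Each takes one of at most
$$D=2+\frac{2K\log(1/\beta)}{\log(1+\eta/2)}$$
values. A pattern is specified by the number of its nonzero coordinates, their positions and their values. Its entropy under $Q$ therefore satisfies
$$H(\pi^i)\le\log(K+1)+2^{i+1}\log(KD)\le c\,2^i\log(2K/\eta).$$

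*Step 3: choosing the events.* For each $i$, draw $J_i$ independent points from $Q$. Let $\pi^{ij}$ be the level-$i$ pattern of the $j$-th of them, and put
$$F_{ij}=\{\omega\in F:\pi^i(\omega)=\pi^{ij}\}.$$
The expectation of $\sum_{i,j}\log(1/Q(F_{ij}))$ is
$$\sum_iJ_iH(\pi^i)\le cK\log^2(2K)\log(2K/\eta).$$
With probability at least $1/2$, the sum is at most twice this bound.

Say that $k$ is *covered* if one of the points drawn at level $i(k)$ has $u_k\ge \tau_{i(k)}$. A given $k$ is uncovered with probability at most $\exp(-J_{i(k)}2^{i(k)}/K)\le1/(4K)$. We can therefore fix a draw for which the sum obeys the doubled bound and every $k$ is covered. Since $\mathbb P(F_{ij})\ge p\,Q(F_{ij})$, the $J$ events $F_{ij}$ satisfy (i).

*Step 4: assembling the vector.* Define the deterministic vector
$$\lambda^0=\sum_{i,j}\tau_i^{-2}\pi^{ij}.$$
Given arbitrary $\omega^{ij}\in F_{ij}$, let
$$\tilde u=\sum_{i,j}\tau_i^{-2}u(\omega^{ij}).$$

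Fix $k$ and write $a=i(k)$. Since $k$ is covered, $\pi_k^{aj}\ge \tau_a/2$ for some $j$, and so $\lambda^0_k\ge1/(2\tau_a)$. The terms of $\tilde u_k$ are of three kinds.

- If $\pi^{ij}_k>0$, the term lies between the corresponding term of $\lambda_k^0$ and $1+\eta/2$ times that term.
- If $i<a$, then $\pi_k^{ij}=0$, and the term is at most $\tau_{a-1}^{-2}=\beta/\tau_a$.
- If $i\ge a$ and $\pi^{ij}_k=0$, then $u_k(\omega^{ij})<\tau_{i+1}$, and the term is at most $\tau_i^{-2}\tau_{i+1}=\beta\le\beta/\tau_a$.

The terms of the last two kinds add up to at most $J\beta/\tau_a\le2J\beta\lambda_k^0=\eta\lambda_k^0/2$. Thus
$$\lambda^0_k\le\tilde u_k\le(1+\eta)\lambda_k^0\qquad\text{for all }k.$$
Taking $\lambda=(1+\eta)\lambda^0$ proves (ii). ∎
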